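\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pref}{\P_{\mathrm{ref}}}
\newcommand{\Eref}{\E_{\mathrm{ref}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\egaldef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{When Pairwise Maximum Entropy Recovers\\ a Hidden Random Mixture of Product Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum entropy Markov random field fitted to the pair
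marginals of a mixture of $C\le N$ product forms on $N$ spins. The local
fields of the components are i.i.d., symmetric and bounded. Under a
condition on their law, which we prove for the uniform and two-point laws,
the model lies within Kullback--Leibler distance $O(C)$ of the mixture,
whatever $N$. For $C=o(N)$ its states are the hidden components, up to a
global spin flip and vanishing average errors, although the marginals
determine these components only up to a rotation. For equal weights and
$\log^2N\le C\le N/\log^2N$ we solve the inverse problem asymptotically. The
distance is $(\gamma+o(1))C$ with $\gamma$ explicit, and the couplings
approach, in a natural seminorm, an explicit Hopfield matrix with attractive
and repulsive patterns. On fixed regular graphs with connectivity $K\gg C$
and nontrivial eigenvalues $o(K)$, maximizing the Bethe likelihood places a
belief propagation fixed point near almost every component or its mirror
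image. Some condition on the fields is necessary: when they are weak, the
distance is $O(C)$ for kurtosis below $3$, and of order $N$ for kurtosis
above $3$ (with $C\ge3$ equal weights).
\end{abstract}

\section{Introduction}

Models of large systems, from road networks to populations of neurons, often
have to be built from one- and two-variable statistics alone. Jaynes'
principle~\cite{Jaynes} then selects a pairwise Markov random field
(\textsc{mrf}). The data, however, typically superimpose many distinct
regimes, and prediction from partial observations depends on telling these
regimes apart.

Furtlehner, Lasgouttes and Auger~\cite{FLA} examined this situation on a
mixture of $C$ product forms with independent uniform local fields. Fitting
an \textsc{mrf} to given marginals is hard in general~\cite{BGS,Mon}, so they
replaced the maximum entropy model by an explicit family adapted to loopy
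belief propagation (\textsc{lbp}). They observed numerically that its fixed
points can represent the components. Their mean-field analysis relates this
family to the Hopfield model, and predicts an error that stays positive when
the fields are continuously distributed. Two questions about the optimal
model itself were left untouched:
\begin{itemize}
\item \emph{recovery}: does it contain the hidden components? Pair marginals
  do not identify the mixture, since they are invariant under a continuous
  group of rotations acting on the components.
\item \emph{inverse problem}: what are its couplings, and how much
  information does it lose?
\end{itemize}

We answer both for symmetric bounded i.i.d.\ fields that satisfy a
condition~(M), which covers the ensemble of~\cite{FLA} at every polarization.
The total information lost is $O(C)$, and this order is exact for large $C$
and equal weights. For $C=o(N)$ the model splits into states close to the
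true components or their mirror images: maximizing the entropy finds the
right rotation. For equal weights and $\log^2N\le C\le N/\log^2N$, we obtain
the exact constant and the couplings to leading order. The same mechanism
operates in the Bethe approximation on expanders of connectivity $K\gg C$,
where it produces the multiple fixed points sought in~\cite{FLA}. All these
results describe optimizers. We make no claim about the cost of computing
them, or about convergence of the \textsc{lbp} iteration.

Section~\ref{setting} introduces the model and condition~(M), and shows that
the principle can fail without it. Recovery is proved in
Section~\ref{recovery}, then extended to sparse graphs and \textsc{lbp} in
Section~\ref{bethe}. Section~\ref{inverse} solves the inverse problem.
Section~\ref{comparison} discusses earlier work and open questions.

\section{Maximum entropy with marginal constraints}\label{setting}

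\subsection{The hidden mixture}

For $m\in[-1,1]^N$, let $\P_m$ be the product law on $s\in\{-1,1\}^N$ with
mean $m$. We write $S$ for the entropy, $S(m)=S(\P_m)$, and
$D(\cdot\|\cdot)$ for the Kullback--Leibler divergence.

Let $\nu\neq\delta_0$ be a symmetric law with bounded support, and let $H$ be
an $N\times C$ matrix, $C\le N$, with i.i.d.\ entries of law $\nu$. Its
columns $h^c$ are the local fields of the components. The columns $\xi^c$ of
$\Xi=\tanh H$ are their magnetizations (functions act entrywise). Given
weights $p_c$, the hidden mixture is
\[
\Pref\egaldef\sum_{c=1}^Cp_c\,\P_{\xi^c},\qquad\text{so that}\qquad
0\le S(\Pref)-\sum_cp_cS(\xi^c)\le\log C .
\]
Let $\P^*$ be the law of largest entropy with the same one- and two-variable
marginals. As $\Pref$ has full support,
$\P^*(s)\propto\exp(\frac12s^TJ^*s+\theta^*\cdot s)$, with $J^*$ symmetric and
zero on the diagonal. The information lost is
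\[
\Delta\egaldef D(\Pref\|\P^*)=S(\P^*)-S(\Pref).
\]
For equal weights, the constraints only involve $\Xi\one$ and $\Xi\Xi^T$.
They are unchanged when $\Xi$ is replaced by $\Xi Q$, with $Q$ orthogonal and
$Q\one=\one$.

For $h\sim\nu$ and $\xi=\tanh h$, set
\[
v=\E\xi^2,\quad d=1-v,\quad a=\E h\xi,\quad \ell=\E\cosh^2h,\quad
r=h-\frac av\xi,\quad\rho=\E r^2 .
\]
Note that $\E r\xi=0$. We also put
\[
\zeta=\sqrt{C/N},\qquad R=H-\frac av\Xi,\qquad
V=[V_1,V_2]=\Bigl[\frac{\Xi}{\sqrt{vN}},\frac{R}{\sqrt{\rho N}}\Bigr],
\]
as well as $D_c=\diag(1-(\xi^c_i)^2)$ and $\Pi=I-\one\one^T/C$. If $\rho=0$,
the block $V_2$ and the corresponding matrix entries are omitted everywhere.

The Euclidean, operator, Frobenius and trace norms are $|\cdot|$,
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write
$\langle X,Y\rangle=\tr X^TY$, $X^+=(X^TX)^{-1}X^T$ and
$\av_c=C^{-1}\sum_{c=1}^C$. The positive constants $A$ and $\delta$, and those
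implied by $O(\cdot)$, depend only on $\nu$ and on a confidence level
$\varepsilon$. They may change from line to line.

\subsection{A condition on the local fields}

Let $\EE=\{\pm e_c\}$ be the set of signed basis vectors. Our condition is
that, for some $\delta>0$, in every dimension $n$ and for all
$w\in\mathbb R^n$,
\begin{equation}\tag{M}
\E\log\cosh(w\cdot\mathbf h)\le\E\log\cosh h+\frac a2(|w|^2-1)-\delta\dist(w,\EE)^2,
\end{equation}
where $\mathbf h\sim\nu^{\otimes n}$. It says that the Mattis states are the
nondegenerate equilibrium states of a Hopfield model whose patterns are the
\emph{fields} $h^c$. Expanding at $w=e_1+te_2$ gives $d\,\E h^2<a$. Since
$\E h^2\ge a^2/v$ and $\ell\ge1/d$, condition (M) implies
\begin{equation}\label{stab}
v-da>0,\qquad\beta\egaldef v\ell-a>0 .
\end{equation}

\begin{prop}\label{cond}
\begin{enumerate}
\item[(a)] For every $h_{\max}>0$, (M) holds for the uniform laws on
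  $[-h_{\max},h_{\max}]$ and on $\{\pm h_{\max}\}$.
\item[(b)] Let $h=tX$, with $X$ symmetric, bounded and of variance one. For
  all small $t>0$, (M) holds if $\E X^4<3$, while $v\ell<a$ if $\E X^4>3$.
\item[(c)] If $v\ell<a$, the weights are equal and $3\le C\le N$, then
  $\Delta\ge\delta N$ with probability tending to one as $N\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $L(x)=\E\log\cosh(\sqrt x\,h)$ satisfies $L''<0$, $L'(1)=a/2$ and
$L(x)=o(x)$ at infinity. Hence
\begin{equation}\label{radial}
L(x)\le L(1)+\tfrac a2(x-1)-\delta(\sqrt x-1)^2\qquad(x\ge0).
\end{equation}
We shall also use $\dist(w,\EE)^2=(|w|-1)^2+2(|w|-|w|_\infty)$.

(a) In both cases $w\cdot\mathbf h$ has the law of $Zh$, with $Z\ge0$
independent of $h$ and $\E Z^2=|w|^2$. For the two-point law this is clear.
For the uniform law, sums of independent symmetric unimodal variables are
symmetric unimodal (Wintner), hence scale mixtures of uniform laws
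(Khinchin); see~\cite{DJ}. The left side of (M) is thus $\E L(Z^2)$, and
\[
\E(Z-1)^2=(|w|-1)^2+2(|w|-\E Z).
\]
By~\eqref{radial} and homogeneity, it suffices to show that
$\E(Z-1)^2\ge\delta(1-|w|_\infty)$ when $|w|=1$.

Put $u=1-\sum w_c^4\ge1-|w|_\infty$. Then $\E Z^4=1+ku$, with $k=2/3$ and
$k=2$ respectively. The moment $\E Z^6$ is affine in $\sum w_c^4$ and
$\sum w_c^6$, and $0\le1-\sum w_c^6\le2u$, so $\E Z^6=1+O(u)$. By
Cauchy--Schwarz,
\[
(ku)^2=\bigl(\E(Z^2-1)^2\bigr)^2\le\E(Z-1)^2\cdot2\E\bigl[(Z^2-1)^2(Z^2+1)\bigr].
\]
The last expectation is $\E Z^6-\E Z^4=O(u)$, which concludes.

(b) Expansion gives $v\ell-a=(1-\E X^4/3)t^4+O(t^6)$, which settles the second
case. Assume $\E X^4<3$. Write $\log\cosh x=x^2/2-x^4/12+g(x)$, where
$|g''(x)|\le x^4$, and let $u=|w|^2-|w|_\infty^2$. In
$L(|w|^2)-\E\log\cosh(w\cdot\mathbf h)$, the polynomial contributes
\[
\frac{t^4}{12}(3-\E X^4)\Bigl(|w|^4-\sum w_c^4\Bigr)\ge\frac{t^4}{12}(3-\E X^4)|w|^2u .
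\]
By Taylor's formula, both $\E g(w\cdot\mathbf h)$ and $\E g(|w|h)$ differ from
$\E g(|w|_\infty h)$ by $O(t^6|w|^4u)$, with constants depending only on $X$.
For small $t$ and $|w|\le3$, the difference is therefore at least
$\delta|w|^2u$. Together with~\eqref{radial}, this gives (M) for $|w|\le3$.

For $|w|\ge3$, concavity of $\log\cosh\sqrt x$ gives
\[
\E\log\cosh(w\cdot\mathbf h)\le\log\cosh(t|w|)\le\tfrac19|w|^2\log\cosh3t .
\]
For small $t$ we have $\frac19\log\cosh3t<a/2$. Moreover $L(1)\ge a/2$,
by~\eqref{radial} at $x=0$. Hence (M) holds in this range too.

(c) Group the components in triples, leaving out at most two, and rotate each
triple by a small fixed angle about $(1,1,1)$. This preserves the marginals.
Let $u$ be the distance by which the basis vectors move. The expected entropy
per site of a rotated component increases by
$(a-v\ell)u^2/2+O(u^3)>0$. The law of large numbers over the sites concludes.
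\end{proof}

\subsection{Standard estimates}

Let $f,g$ be bounded odd functions and $k$ a bounded even one. Bernstein's
inequality on a net of the sphere~\cite[Chapter~4]{Ver} shows that, with
probability at least $1-\varepsilon e^{-C}$, for all $c$,
\begin{equation}\label{gram}
\Bigl\|\frac1Nf(H)^T\diag(k(h^c))\,g(H)-\E[fg]\,\E[k]\,I-\mathrm{Cov}(fg,k)\,e_ce_c^T\Bigr\|=O(\zeta).
\end{equation}
We assume this from now on for $f,g\in\{\xi,r\}$ and
$k\in\{1,\cosh^2,\cosh^{-2}\}$. In particular $\|V^TV-I\|=O(\zeta)$. By
Hoeffding's inequality we may also assume
$S(\xi^c)=\E S(\xi^c)+O(N\zeta)$ for all $c$.

With $\sigma=s-m$, for any vector $y$ and any matrix $W$ with $n$ columns and
$\|W\|\le1$,
\begin{equation}\label{subg}
\E_me^{y\cdot\sigma}\le e^{|y|^2/2},\qquad\E_me^{|W^T\sigma|^2/4}\le2^{n/2}.
\end{equation}
The second bound follows from the first by Gaussian linearization. Finally,
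if $\mu$ is carried by a set $\A$, the entropy inequality reads
\begin{equation}\label{dv}
\E_\mu f\le D(\mu\|\P_m)+\log\E_m[e^f;\A].
\end{equation}
With~\eqref{subg}, it implies $|\E_\mu s-m|^2\le2D(\mu\|\P_m)$.

\section{Recovering the hidden components}\label{recovery}

\subsection{The states of the optimal model}

We index mirror images by negative integers: $\xi^{-c}=-\xi^c$ and
$e_{-c}=-e_c$. Let $w(s)=H^Ts/(aN)$. The cell $\A_c$ is the set of
configurations for which $e_c$ is the point of $\EE$ nearest to $w(s)$, with
ties broken so that $\A_{-c}=-\A_c$. For a law $P$, put
\[
\pi_c=P(\A_c),\qquad\mu_c=P(\cdot\,|\A_c),\qquad
\DD(P)=\sum_{0<|c|\le C}\pi_c\,D(\mu_c\|\P_{\xi^c}).
\]

\begin{thm}\label{main}
Assume (M) and let $\varepsilon>0$. There is a constant $A$ such that, for
all $C\le N$, the following holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] For all weights, $\Delta\le AC$ and $\DD(\P^*)\le AC$.
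\item[(ii)] For all weights, the masses $\pi_c=\P^*(\A_c)$ satisfy
\[
\sum_{c>0}|\pi_c+\pi_{-c}-p_c|\le A\sqrt{C/N},\qquad
\sum_{c<0}\pi_c\le AC/\sqrt N .
\]
\item[(iii)] For equal weights and $C\ge A$, $\Delta\ge C/A$.
\end{enumerate}
\end{thm}

The magnetizations of the states thus match those of the components with mean
square error $O(C/N)$ per site. Mirror images carry a vanishing mass when
$C=o(\sqrt N)$.

The theorem also controls prediction. Reveal the variables of a sample of
$\Pref$ in any fixed order. The chain rule and Pinsker's inequality give
\[
\frac1n\sum_{k=1}^n\Eref\bigl|\P^*(s_k=1|s_{<k})-\Pref(s_k=1|s_{<k})\bigr|\le\sqrt{\frac{AC}{2n}} .
\]
The average error therefore vanishes as soon as $n\gg C$.

\subsection{Localization near the Mattis states}

\begin{lem}\label{loc}
Assume (M). There are $\delta,\zeta_0>0$ such that, for $\zeta\le\zeta_0$, the
following holds outside a further event of probability $\varepsilon e^{-C}$.
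For all $c$, all $m$ with $|\atanh m-h^c|=O(\sqrt C)$ and all $y$ with
$|y|=O(\sqrt C)$,
\[
\E_m\Bigl[\exp\Bigl(y\cdot\sigma+\frac{|H^T\sigma|^2}{2aN}+\delta|V^T\sigma|^2\Bigr);\A_c\Bigr]\le e^{O(C)} .
\]
\end{lem}

\begin{proof}
By symmetry take $c>0$. Let $\delta_0\le a$ be a constant for (M), and set
\[
\sigma_0=s-\xi^c,\qquad\Psi(u)=\log\E_{\xi^c}e^{u\cdot H^T\sigma_0},\qquad
\mathcal U=\{u:\dist(e_c+u,\EE)\ge|u|/2\}.
\]
We first show that
\begin{equation}\label{psi}
\Psi(u)\le(a/2-\delta_0/8)N|u|^2+O(C)\qquad\text{for all }u\in\mathcal U .
\end{equation}
With $x=Hu$, $\Psi(u)$ is the sum of the independent terms
\[
\log\cosh(h_i^c+x_i)-\log\cosh h_i^c-\xi_i^cx_i\in\bigl[0,\min(x_i^2/2,\,2|x_i|)\bigr].
\]
Since $\|H\|=O(\sqrt N)$, this proves~\eqref{psi} for $|u|\le\zeta$ and for
$|u|\ge A$.

For fixed $u\in\mathcal U$, (M) gives $\E\Psi(u)\le(a/2-\delta_0/4)N|u|^2$.
The terms have subexponential norm $O(|u|^2)$, so a deviation of
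$\delta_0N|u|^2/16$ has probability at most $e^{-N/A}$. For any fixed
$\eta>0$, there is a set of $e^{O(C)}\log N$ points of $\mathcal U$ that
approximates within $\eta|u|$ each $u\in\mathcal U$ with
$\zeta\le|u|\le A$. Also $|\nabla\Psi(u)|\le\|H\|^2|u|$. Taking $\eta$ small
and then $\zeta_0$ small, a union bound over these points and over $c$
proves~\eqref{psi}.

Next let $s\in\A_c$ and $z=H^T\sigma_0/(aN)$. By~\eqref{gram},
$|e_c+z-w(s)|\le1/8$, whence $\dist(e_c+z,\EE)\ge|z|-1/4$. When $|z|\le1/2$,
this distance equals $|z|$. In all cases $z\in\mathcal U$.

Let $\mathcal N$ be a maximal $\zeta$-separated subset of $\mathcal U$ and
$\delta_1=\delta_0/(16a)$. If $u\in\mathcal N$ is within $\zeta$ of $z$, then
\[
(1+\delta_1)\frac{aN}2|z|^2\le u\cdot H^T\sigma_0-\Bigl(\frac a2-\frac{\delta_0}{16}\Bigr)N|u|^2+O(C).
\]
At most $(2k+1)^C$ points of $\mathcal N$ have norm below $k\zeta$. Therefore
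\begin{equation}\label{core}
\E_{\xi^c}\bigl[e^{(1+\delta_1)|H^T\sigma_0|^2/(2aN)};\A_c\bigr]
\le e^{O(C)}\sum_{u\in\mathcal N}e^{-\delta_0N|u|^2/16}\le e^{O(C)} .
\end{equation}

For general $m$, we have
$\P_m/\P_{\xi^c}\le\exp((\atanh m-h^c)\cdot\sigma_0)$ and
$|\sigma-\sigma_0|=O(\sqrt C)$. In particular
$|H^T\sigma|^2\le(1+\delta_1/2)|H^T\sigma_0|^2+O(NC)$. For $\delta$ small, the
lemma follows from~\eqref{core} and~\eqref{subg} by H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

For a symmetric matrix $J$, let $F(m)=\frac12m^TJm+S(m)$. Since
$\log\P_m(s)=-S(m)+\atanh m\cdot\sigma$, we have
\[
\tfrac12s^TJs=F(m)+\log\P_m(s)+q_m,\qquad
q_m\egaldef(Jm-\atanh m)\cdot\sigma+\tfrac12\sigma^TJ\sigma .
\]
Suppose that $F$ takes the same value $F_0$ at centres $m^c=-m^{-c}$.
Averaging over each cell gives, for every law $P$,
\begin{equation}\label{master}
S(P)+\tfrac12\E_P[s^TJs]=F_0+S(\pi)+\sum_c\pi_c\bigl(\E_{\mu_c}q_{m^c}-D(\mu_c\|\P_{m^c})\bigr).
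\end{equation}

\paragraph{Part (i).}
Parts (i) and (ii) are trivial for $\zeta>\zeta_0$, so we assume $\zeta$
small. Take $m^c=\xi^c$ and
\[
J=\tilde J\egaldef\frac{HH^T}{aN}+(\Xi^+)^T\diag(t_c)\,\Xi^+ .
\]
Then $F(\xi^c)=|H^T\xi^c|^2/(2aN)+S(\xi^c)+t_c/2$. These values can be made
equal with $t_c=O(N\zeta)$. The second term of $\tilde J$ then has norm
$O(\zeta)$, and its quadratic form is $O(\zeta)|V^T\sigma|^2$. Moreover
$|\tilde J\xi^c-h^c|=O(\sqrt C)$ by~\eqref{gram}.

Lemma~\ref{loc} now gives
$\E_{\xi^c}[e^{(1+\delta)q_{\xi^c}};\A_c]\le e^{O(C)}$ for some $\delta>0$.
By~\eqref{dv} and~\eqref{master}, every law $P$ satisfies
\begin{equation}\label{stability}
S(P)+\tfrac12\E_P[s^T\tilde Js]\le F_0+O(C)-\delta\,\DD(P).
\end{equation}
On the other hand, $\|\tilde J\|_1=O(C)$, so
\begin{equation}\label{refside}
S(\Pref)+\tfrac12\Eref[s^T\tilde Js]\ge F_0+\tfrac12\sum_cp_c\tr(\tilde JD_c)\ge F_0-O(C).
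\end{equation}
For $P=\P^*$ the two expectations coincide. Subtracting gives
$\Delta+\delta\DD(\P^*)=O(C)$.

\paragraph{Part (ii).}
Let $z=\Xi^+s$. The constraints give $\E^*z=p$ and
\[
\sum_{c>0}|\E^*z_c^2-p_c|\le\|\Xi^+\|_F^2=O(\zeta^2).
\]
On $\A_c$ we have $z=e_c+\Xi^+\sigma$, with $\sigma=s-\xi^c$. By~\eqref{subg},
\eqref{dv} and (i), $\E^*|\Xi^+\sigma|^2=O(\zeta^2)$. The vector $(z_j^2)_j$ is
within $2|\Xi^+\sigma|+|\Xi^+\sigma|^2$ of $e_{|c|}$ in $\ell^1$ norm, which
gives the first bound. Finally, $\E^*[\one\cdot z]=1$ gives
$2\sum_{c<0}\pi_c\le\sqrt C\,\E^*|\Xi^+\sigma|$, which is the second.

\paragraph{Part (iii).}
For a small fixed $t>0$, shrink the components to the columns $m^c$ of
$M=\Xi(I-t\zeta^2\Pi)$. This preserves the mean. By Hoeffding's inequality
over the rows, we may assume $\langle H,\Xi\Pi\rangle\ge aNC/2$. Hence
\[
\av_c\bigl(S(m^c)-S(\xi^c)\bigr)\ge\bigl(at/2-O(t^2)\bigr)C .
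\]
To restore the pair marginals, we give each component the off-diagonal
covariances of
\[
T=(\Xi\Xi^T-MM^T)/C=(2t-t^2\zeta^2)\,\Xi\Pi\Xi^T/N ,
\]
for which $\|T\|=O(t)$ and $\|T\|_F^2=O(t^2C)$.

Take $s_i=\mathrm{sign}(g_i-x_i)$, where $g$ is Gaussian with correlation
matrix $I+W$, and the bounded thresholds $x_i$ produce the means $m^c_i$. The
covariance of $s_i$ and $s_j$ is a smooth function
$k_ik_jW_{ij}+O(W_{ij}^2)$, with $k_i$ of order one. We can therefore solve
for $W_{ij}=T_{ij}/(k_ik_j)+O(T_{ij}^2)$, $i\ne j$. Since
$\sum_jT_{ij}^2\le\|T\|^2$, we get $\|W\|=O(t)$, so $I+W$ is positive
definite. By data processing, the entropy lost with respect to $\P_{m^c}$ is
at most $-\frac12\log\det(I+W)=O(t^2C)$.

The mixture of these laws meets the constraints. Hence
$\Delta\ge(at/2-O(t^2))C-\log C$.\qed

\section{Learning LBP fixed points on a sparse graph}\label{bethe}

Suppose now that pair marginals are known only along the edges of a
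$K$-regular graph $\G$, chosen independently of $H$. Let $\lambda$ be the
largest modulus of the nontrivial eigenvalues of its adjacency matrix
$\mathsf G$, and put
\[
\chi\egaldef\sqrt{C/K}+\lambda/K .
\]
Let $\P_\G^*$ be the corresponding maximum entropy law.

A set $b$ of locally consistent beliefs is described by its site and edge
moments. Its Bethe entropy is $S_B(b)=S(m)-\sum_{(ij)\in\G}I_{ij}$, where $m$
is its magnetization and $I_{ij}$ the mutual information of an edge belief.
Let $\hat p$ denote the moments of $\Pref$. The Bethe likelihood of the fields
and couplings $\theta$ is
\[
\theta\cdot\hat p-\max_b\bigl(\theta\cdot b+S_B(b)\bigr).
\]
This concave function has a maximizer, because $\hat p$ is interior to the set
of beliefs and $S_B$ is bounded. At any maximizer, $\hat p$ is a convex
combination of global minima of the Bethe free energy
$-\theta\cdot b-S_B(b)$~\cite[Section~1.2]{HG}. As all factors are positive,
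these minima are interior and are \textsc{lbp} fixed points~\cite{YFW}. The
next theorem locates them.

\begin{thm}\label{sparse}
Assume (M) and let $\varepsilon>0$. There is a constant $A$ such that, for all
$C\le N$ and each $\G$, the following holds for all weights with probability
at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] $D(\Pref\|\P^*_\G)+\DD(\P^*_\G)\le AN\chi$.
\item[(ii)] Let $\theta$ maximize the Bethe likelihood, and let
  $\hat p=\sum_k\alpha_kb^k$ be any convex decomposition into global minima
  of its Bethe free energy. Let $m^k$ be the magnetization of the fixed point
  $b^k$, and $\xi^{c(k)}$ the signed component nearest to it. Then
\[
\sum_k\alpha_k\frac{|m^k-\xi^{c(k)}|^2}N\le A\chi,\qquad
\sum_{c>0}\Bigl|p_c-\sum_{k:\,|c(k)|=c}\alpha_k\Bigr|\le A\sqrt\chi .
\]
\end{enumerate}
\end{thm}

For a prescribed accuracy, a good expander thus supports a number of
components proportional to $K$, even when $K$ stays bounded as $N$ grows.

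\begin{proof}
We may assume $\chi$ small, hence also $\zeta\le\chi$. For
$\omega\in\{\pm1\}^C$, let $J_\omega=H\diag(\omega)H^T/(aN)$, and let
$J_\omega^\G$ have entries $(N/K)\mathsf G_{ij}(J_\omega)_{ij}$. With
$B=\mathsf G/K-\one\one^T/N$,
\[
s^T(J_\omega^\G-J_\omega)s=\frac1a\sum_c\omega_c\sum_{i,j}B_{ij}s_is_jh_i^ch_j^c .
\]
Here $\|B\|=\lambda/K$, $\|B\|_F^2\le N/K$ and $\tr B=-1$.

By the Hanson--Wright inequality~\cite[Theorem~6.2.1]{Ver}, a quadratic form
of matrix $X$ in independent bounded centred variables deviates from its mean
by $t$ with probability at most
$2\exp(-\delta\min(t^2/\|X\|_F^2,\,t/\|X\|))$. Take $t=AN\chi$ and a union
bound over $(s,\omega)$. Then average under $\P_m$, noting that the diagonal
contributes $O(C)$. This yields
\begin{equation}\label{cut}
|m^T(J_\omega^\G-J_\omega)m|=O(N\chi)\qquad\text{for all }\omega\text{ and all }m\in[-1,1]^N .
\end{equation}
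Since $\|\tilde J-J_\one\|=O(\zeta)$, the expectations of $s^T\tilde Js$ under
$\P^*_\G$ and $\Pref$ differ by $O(N\chi)$. Part (i) follows
from~\eqref{stability} and~\eqref{refside}.

For (ii), write $\|J_\omega^\G\|_F^2=(aK)^{-2}\omega^TW\omega$, where
\[
W_{cc'}=\sum_{i,j}\mathsf G_{ij}h_i^ch_i^{c'}h_j^ch_j^{c'}.
\]
The diagonal entries of $W$ are $O(NK)$, and the other entries have second
moment $O(NK)$. By Markov's inequality we may assume
$\|W\|=O(NK+C\sqrt{NK})=O(NK)$. Thus $\|J_\omega^\G\|_F^2=O(NC/K)$ for all
$\omega$.

Denote by a bar the average with weights $\alpha_k$. Each $b^k$ has a Bethe
free energy no larger than that of the product beliefs $\xi^c$. Both families
average to $\hat p$, so
\[
\overline{S_B(b)}\ge\sum_cp_cS(\xi^c)\ge0 .
\]
By Pinsker's inequality, $I_{ij}$ is at least half the squared covariance of
the edge belief. The sum of these squares is therefore $O(N)$ on average.
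Moment matching on the edges, Cauchy--Schwarz and~\eqref{cut} now give
\begin{equation}\label{match}
\overline{m^TJ_\omega m}=\sum_cp_c\,(\xi^c)^TJ_\omega\xi^c+O(N\chi).
\end{equation}
Take $\omega=\one$ and use $S(m)\ge S_B(b)$. For the functional $F$ built on
$\tilde J$, we get $\overline{F(m)}\ge F_0-O(N\chi)$.

Applied to $P=\P_m$, \eqref{stability} gives
$F(m)\le F_0+O(C)-\delta\DD(\P_m)$. Moreover
$D(\mu_c\|\P_m)=-\log\pi_c$. Comparing both $m$ and $\xi^c$ with the mean of
$\mu_c$, we obtain
\[
\min_c|m-\xi^c|^2\le4\DD(\P_m)+4\log2C .
\]
This proves the first bound of (ii). Finally, by~\eqref{gram}, for every
signed $c$,
\[
\frac{m^TJ_\omega m}{aN}=\sum_j\omega_jw_j(m)^2=\omega_{|c|}+O\bigl(|m-\xi^c|/\sqrt N+\zeta\bigr).
\]
Insert this in~\eqref{match} and maximize over $\omega$ to get the second
bound.
\end{proof}

\section{Mean-field solution of the inverse problem}\label{inverse}

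\subsection{Attractive and repulsive patterns}

We return to the complete graph, with equal weights. Define
\begin{align*}
J^\circ&\egaldef\frac{HH^T}{aN}-\frac{v}{a(v-da)}\,\frac{RR^T}{N},\\
\gamma_1&\egaldef-\frac12\log\Bigl(1-\frac{da}v\Bigr)-\frac{da}{2v}+\frac{d^2\rho}{2(v-da)},
\qquad\gamma_2\egaldef\frac{v\rho}{4(v\ell-a)} .
\end{align*}
The matrix $J^\circ$ has operator norm of order one and rows of norm
$O(\zeta)$. We measure couplings by testing them against all matrices of this
size. Let $\mathcal B$ be the set of symmetric matrices with zero diagonal,
operator norm at most one and rows of norm at most $\zeta$, and put
\[
\|X\|_\star=\sup_{B\in\mathcal B}\langle X,B\rangle .
\]
Testing $J^\circ$ against a multiple of its own off-diagonal part shows that
$\|J^\circ\|_\star$ is of order $C$ when $\zeta\to0$.

\begin{thm}\label{exact}
Assume (M), equal weights, and $\log^2N\le C\le N/\log^2N$. Then, in
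probability as $N\to\infty$,
\[
\frac\Delta C\longrightarrow\gamma\egaldef\gamma_1+\gamma_2,\qquad
\frac{\|J^*-J^\circ\|_\star}{\|J^\circ\|_\star}\longrightarrow0 .
\]
\end{thm}

The two terms have distinct origins. The model gains $\gamma_2C$ by rotating
the components slightly. It gains $\gamma_1C$ by shrinking them and
compensating with correlations inside each state.

In the rest of this section, all estimates are uniform in $c$ and hold with
probability tending to one. We have $J^\circ=V(\kappa\otimes I)V^T$, where
\[
\kappa=\begin{pmatrix}a/v&\sqrt{\rho/v}\\ \sqrt{\rho/v}&-d\rho/(v-da)\end{pmatrix},
\qquad\det(I-d\kappa)=1-\frac{da}v .
\]
By~\eqref{stab}, $I-d\kappa$ is positive definite. Define $\tau$ by
$I+\tau/d=(I-d\kappa)^{-1}$. The value of the determinant shows that
$\tau_{22}=0$. Let $\Theta(G)=\frac12(\tr G-\log\det(I+G))$. From
$\tau/d-\kappa\tau=d\kappa$ we get
\begin{equation}\label{duality}
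\gamma_1=\Theta(-d\kappa)=\tfrac12\tr(\kappa\tau)-\Theta(\tau/d).
\end{equation}

\subsection{Rotating the components}

\begin{lem}\label{rot}
There is an orthogonal matrix $Q$ with $Q\one=\one$ such that $M=\Xi Q$, with
columns $m^c$, has the following properties.
\begin{enumerate}
\item[(a)] $\|M-\Xi\|=O(\sqrt C)$, and all entries of $M-\Xi$ are $o(1)$.
\item[(b)] $\av_c\bigl(S(m^c)-S(\xi^c)\bigr)=\gamma_2C+o(C)$.
\item[(c)] There is a matrix $Y$ with columns $y^c$ such that $M^TY$ is
  symmetric, $\|M^TY-aNI\|=O(N\zeta)$, $|y^c-\atanh m^c|=o(\sqrt C)$, and
  $\frac12m^c\cdot y^c+S(m^c)$ does not depend on $c$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\Xi^TH=\Sigma_0-\beta N\Omega_0$, with $\Sigma_0$ symmetric and
\[
\Omega_0=\frac{R^T\Xi-\Xi^TR}{2\beta N},\qquad\Omega=\Pi\Omega_0\Pi,\qquad
Q=2(I-\Omega/2)^{-1}-I .
\]
As $\Omega$ is antisymmetric and $\Omega\one=0$, $Q$ is orthogonal and fixes
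$\one$. By~\eqref{gram}, $\|\Omega_0\|=O(\zeta)$, so
$Q=I+\Omega+\Omega^2/2+O(\zeta^3)$.

The quantity $\one^T\Omega_0e_c/\sqrt C$ is an average of $N$ independent
centred subgaussian terms, hence is $O(\sqrt{\log N/N})$. It follows that
\begin{equation}\label{columns}
|(\Omega-\Omega_0)e_c|\le\bigl(\|\Omega_0\|+|\one^T\Omega_0e_c|\bigr)/\sqrt C=o(\zeta).
\end{equation}
The off-diagonal entries of $\Omega_0$ have variance $v\rho/(2\beta^2N)$ and
fourth moment $O(N^{-2})$. Entries with disjoint index pairs are independent.
Chebyshev's inequality and~\eqref{columns} give
\begin{equation}\label{frob}
N\|\Omega\|_F^2=\frac{v\rho}{2\beta^2}\,C^2+o(C^2).
\end{equation}

(a) The norm bound is clear. Let $\xi_i,r_i\in\mathbb R^C$ be the $i$th rows
of $\Xi$ and $R$. Their contribution to $\Omega$ is
$\Omega_i=\Pi(r_i\xi_i^T-\xi_ir_i^T)\Pi/(2\beta N)$, of norm $O(\zeta^2)$. Let
$Q'$ be built from $\Omega'=\Omega-\Omega_i$, which is independent of row $i$.
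Then
\[
(M-\Xi)_{ic}=\xi_i^T(Q'-I)e_c+\xi_i^T(I-\Omega/2)^{-1}\Omega_i(I-\Omega'/2)^{-1}e_c .
\]
Both resolvents have norm at most one. The second term is thus
$O(\zeta^2)(|\xi_i\cdot x|+|r_i\cdot x|)$, where
$x=\Pi(I-\Omega'/2)^{-1}e_c$ is independent of row $i$. Hoeffding's inequality
and a union bound show that all entries are $O(\zeta\sqrt{\log N})=o(1)$.

(b) Put $u^c=m^c-\xi^c$. By (a),
\[
S(m^c)-S(\xi^c)=-h^c\cdot u^c-\tfrac12(u^c)^TD_c^{-1}u^c+o(C).
\]
Since $\Omega_{cc}=0$, \eqref{gram} gives
\begin{equation}\label{response}
\Xi^TD_c^{-1}u^c=v\ell N\,\Omega e_c+O(N\zeta^2),\qquad h^c\cdot u^c=O(C).
\end{equation}
Hence $\sum_c(u^c)^TD_c^{-1}u^c=v\ell N\|\Omega\|_F^2+o(C^2)$. Using
$\langle\Omega_0,\Omega\rangle=\|\Omega\|_F^2$, we also have
\[
\sum_ch^c\cdot u^c=\langle\Xi^TH,Q-I\rangle=-(\beta+a/2)N\|\Omega\|_F^2+o(C^2).
\]
The total gain is $\frac12\beta N\|\Omega\|_F^2+o(C^2)$, and~\eqref{frob}
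concludes. The same estimates give $S(m^c)-S(\xi^c)=O(C)$ for each $c$.

(c) Let $\Sigma$ agree with $\Sigma_0$ off the diagonal, with
$\Sigma_{cc}=aN+2(\E S(\xi^c)-S(m^c))$. By Hoeffding's inequality,
\[
\|\Sigma-\Sigma_0\|=O(\sqrt{N\log N}+C)=o(N\zeta).
\]
In particular $\|\Sigma-aNI\|=O(N\zeta)$. Set
\[
Y=\atanh M-(\Xi^+)^T\bigl(\Xi^T\atanh M-Q\Sigma\bigr).
\]
Then $M^TY=\Sigma$, and only the bound on the columns remains to be checked.
By (a), \eqref{response} and~\eqref{columns},
\begin{align*}
\Xi^T\atanh m^c&=\Sigma_0e_c-\beta N\Omega_0e_c+v\ell N\Omega e_c+o(N\zeta)\\
&=\Sigma e_c+aN\Omega e_c+o(N\zeta)=Q\Sigma e_c+o(N\zeta).
\end{align*}
Since $\|\Xi^+\|=O(N^{-1/2})$, this is the required bound.
\end{proof}

\subsection{Upper bound on the entropy}

\paragraph{A trial matrix.}
Let $E=Y-J^\circ M$ and $E_\perp=(I-MM^+)E$. By~\eqref{gram} and
Lemma~\ref{rot}, $\|J^\circ M-H\|=O(\sqrt C)$. Hence $\|E\|_F=O(C)$, and
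$M^TE$ is symmetric with norm $O(N\zeta)$. Define
\[
J=J^\circ+(M^+)^T(M^TE)M^++E_\perp M^++(M^+)^TE_\perp^T-\frac{E_\perp E_\perp^T}{\zeta N}.
\]
Then $JM=Y$, so $F$ takes a common value $F_0$ at the $m^c$. Each correction
has trace norm $O(C\zeta)$. Moreover
\[
2(E_\perp^T\sigma)\cdot(M^+\sigma)\le\frac{|E_\perp^T\sigma|^2}{\zeta N}+\zeta N|M^+\sigma|^2 ,
\]
so that
\begin{equation}\label{order}
\|J-J^\circ\|_1=o(C),\qquad\sigma^TJ\sigma\le\sigma^TJ^\circ\sigma+O(\zeta)|V^T\sigma|^2 .
\end{equation}

Since $MM^T=\Xi\Xi^T$ and $\tr(JD_c)=dC\tr\kappa+o(C)$,
\[
\tfrac12\Eref[s^TJs]=F_0-\av_cS(m^c)+\tfrac12dC\tr\kappa+o(C).
\]
With $I_c=\E_{m^c}[e^{q_{m^c}};\A_c]$, relations~\eqref{master}
and~\eqref{dv} give
\begin{equation}\label{upper0}
S(\P^*)\le\av_cS(m^c)-\tfrac12dC\tr\kappa+\max_c\log I_c+o(C).
\end{equation}

\paragraph{Fluctuations within a state.}
We claim that
\begin{equation}\label{Ic}
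I_c\le\det(I-d\kappa)^{-C/2}e^{o(C)} .
\end{equation}
The determinant is below one, so additive errors $O(1)$ are harmless. We have
$J^\circ\preceq HH^T/(aN)$. By~\eqref{order} and Lemma~\ref{loc}, the
configurations with $|V^T\sigma|^2>A_1C$ contribute at most $1$, if $A_1$ is
large. On the other configurations we may replace $J$ by $J^\circ$, at the
cost of a factor $e^{o(C)}$.

Let $\kappa_+>0\ge\kappa_-$ be the eigenvalues of $\kappa$, with $\kappa_-=0$
if $\rho=0$. Diagonalizing $\kappa$ gives $J^\circ=U_+U_+^T-U_-U_-^T$, where
$U_\pm$ have one column per component. Replace column $c$ of $U_+$ by
$h^c/\sqrt{aN}$, and column $c$ of $U_-$ by $0$. This only increases the
quadratic form.

By~\eqref{gram}, $U_\pm^TD_cU_\pm$ is within $O(\zeta)$ of a diagonal matrix
whose entries are $d|\kappa_\pm|$, except at position $c$. There the entry is
$0$ for $U_-$, and $\E[h^2/\cosh^2h]/a$ for $U_+$. The latter is below one,
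because $x/\cosh^2x<\tanh x$ for $x>0$.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^C$. For
$|x|^2=O(C)$ and $A_2$ large,
\[
e^{|x|^2/2}\le2\,\E\bigl[e^{g\cdot x};|g|^2\le A_2C\bigr].
\]
Apply this to $x=U_+^T\sigma$. The integrand being positive, we then drop all
restrictions on $\sigma$. Writing
$e^{-|U_-^T\sigma|^2/2}=\E e^{\mathrm ig'\cdot U_-^T\sigma}$, we obtain
\[
I_c\le1+e^{o(C)}\,\E_{g,g'}\Bigl[\prod_j\bigl|\E_{m^c}e^{z_j\sigma_j}\bigr|\,;|g|^2\le A_2C\Bigr],
\]
where $z=(y^c-\atanh m^c)+U_+g+\mathrm iU_-g'$. By~\eqref{subg} the product is
at most $e^{O(C)}$. We may therefore also impose $|g'|^2\le A_3C$, and then
$|z|^2=O(C)$.

Taylor's formula for small $z_j$, and~\eqref{subg} otherwise, give
\[
\log\bigl|\E_{m^c}e^{z_j\sigma_j}\bigr|\le\tfrac12\bigl(1-(m_j^c)^2\bigr)\mathrm{Re}\,z_j^2+A\min(|z_j|^2,|z_j|^3).
\]
The remainders sum to $o(C)$, uniformly in $g$ and $g'$. Indeed, for fixed
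$\eta>0$, the indices with $|z_j|\le\eta$ contribute $O(\eta C)$. The others
form a set $\mathcal S$ of size $O(C/\eta^2)$. The norm bound for matrices
with independent bounded centred entries~\cite[Theorem~4.4.5]{Ver}, with a
union bound, shows that all row submatrices of $V$ satisfy
\[
\|V_{\mathcal S}\|^2=O\bigl((C+|\mathcal S|\log N)/N\bigr).
\]
This is $o(1)$ here, so $\sum_{j\in\mathcal S}|z_j|^2=o(C)$.

Up to $o(C)$, the main term is
$\frac12g^TU_+^TD_cU_+g-\frac12g'^TU_-^TD_cU_-g'$, and both matrices may be
replaced by their diagonal approximations. Integrating over all $g$ and $g'$
proves~\eqref{Ic}. With~\eqref{upper0} and~\eqref{duality},
\begin{equation}\label{upper}
S(\P^*)\le\av_cS(m^c)+\gamma_1C+o(C).
\end{equation}

\subsection{Lower bound and identification of the couplings}

Let $B\in\mathcal B$, and let $t\ge0$ be small and fixed. We construct a law
$P_t$ with the same means as $\Pref$ and with pair moments
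$\Eref[s_is_j]+tB_{ij}$, such that, uniformly in $B$,
\begin{equation}\label{lower}
S(P_t)\ge\av_cS(m^c)+\gamma_1C-\tfrac t2\langle J^\circ,B\rangle-O(t^2C)-o(C).
\end{equation}

\paragraph{Shrinking the means.}
Let $\bar M=M-X$, with columns $\bar m^c$, where
\[
X=\frac C{\sqrt{vN}}\bigl(\tfrac12\tau_{11}V_1+\tau_{12}V_2\bigr)\Pi .
\]
Then $\bar M\one=\Xi\one$, the entries of $X$ are $O(\zeta^2)$, and
$\|X\|=O(\zeta\sqrt C)$. Since
$H=\sqrt{vN}(\kappa_{11}V_1+\kappa_{12}V_2)$ and $\tau_{22}=0$,
\begin{equation}\label{shrink}
\av_c\bigl(S(\bar m^c)-S(m^c)\bigr)=\frac{\langle H,X\rangle}C+o(C)=\frac C2\tr(\kappa\tau)+o(C).
\end{equation}
The pair moments to be restored are
\[
T=\frac{MM^T-\bar M\bar M^T}C=V\KK V^T+O(\zeta),\qquad\KK=\tau\otimes\Pi ,
\]
the error being measured in operator norm.

\paragraph{Sharing the covariance among the states.}
Let $V^{(c)}$ be $V$ with the columns of component $c$ set to zero. Put
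\[
T_c=d^{-2}D_cV^{(c)}\KK(V^{(c)})^TD_c,\qquad Z=T-\av_cT_c .
\]
The matrices $T$, $T_c$ and $Z$ have trace norm $O(C)$, rows of norm
$O(\zeta)$ and diagonal entries $O(\zeta^2)$. We show that $\|Z\|=o(1)$, which
implies $\|Z\|_F^2=o(C)$.

Let $W_c=D_cV^{(c)}/d-V$. Expanding $T_c=(V+W_c)\KK(V+W_c)^T$ and using
Jensen's inequality, it suffices to prove that $\|\av_cW_cW_c^T\|=o(1)$. Now
\[
\av_cW_cW_c^T\preceq\frac{VV^T}C+\frac{\Phi\Phi^T}{d^2CN},
\]
where $\Phi$ has independent rows $x_i\otimes\varphi_i$. Here
$x_i=(v-(\xi_i^c)^2)_c$, and $\varphi_i$ is the $i$th row of $\sqrt N\,V$.

These rows have squared norm $O(C^2)$, and their second moment matrix has norm
$O(1)$. Indeed, averaging first over the signs of the $h_i^c$ gives
$\E(x_i^TL\varphi_i)^2\le A\,\E|L^Tx_i|^2\le A\|L\|_F^2$ for any matrix $L$.
The matrix Chernoff bound~\cite{Tropp} states that independent vectors
$u_i\in\mathbb R^n$ with $|u_i|^2\le b$ satisfy
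\[
\Bigl\|\sum u_iu_i^T\Bigr\|\le6\Bigl\|\sum\E u_iu_i^T\Bigr\|+kb
\]
with probability at least $1-n2^{-k}$. It gives
$\|\Phi\|^2=O(N+C^2\log N)=o(CN)$, as required.

\paragraph{The entropy of each state.}
Give state $c$ the means $\bar m^c$ and the off-diagonal covariances of
$T_c+Z+tB$. The uniform mixture of these states has exactly the moments
required of $P_t$. The variances in state $c$ are $(1+o(1))D_c$, so its
correlation matrix is
\[
\Gamma_c=I+G_c+tD_c^{-1/2}BD_c^{-1/2}+G_c',\qquad G_c=U_c(\KK/d)U_c^T .
\]
Here $U_c=D_c^{1/2}V^{(c)}/\sqrt d$, $\|G_c'\|=o(1)$ and
$\|G_c'\|_F=o(\sqrt C)$.

By~\eqref{gram}, the nonzero columns of $U_c$ form an isometry up to
$O(\zeta)$. The principal submatrices of $\Pi$ lie between $0$ and $I$, and
differ from $I$ by a matrix of rank one. As $I+\tau/d$ is positive definite,
we get $\Gamma_c\succeq\delta I$ for small $t$. We also get
$\Theta(G_c)=C\,\Theta(\tau/d)+o(C)$ and, up to $o(\sqrt C)$ in Frobenius
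norm,
\[
2\nabla\Theta(G_c)=I-(I+G_c)^{-1}\simeq U_c(d\kappa\otimes I)U_c^T\simeq D_c^{1/2}J^\circ D_c^{1/2}.
\]
The Hessian of $\Theta$ is bounded on $\{I+G\succeq\delta I\}$, and
$\|B\|_F^2\le C$. Consequently
\[
-\tfrac12\log\det\Gamma_c=\Theta(\Gamma_c-I)
=C\,\Theta(\tau/d)+\tfrac t2\langle J^\circ,B\rangle+O(t^2C)+o(C).
\]
The rows of $\Gamma_c-I$ have squared norm $O(\zeta^2)=o(1/\log N)$. By
Lemma~\ref{chol} in the Appendix, the states exist, with entropy at least
$S(\bar m^c)+\frac12\log\det\Gamma_c-o(C)$. Concavity of the entropy,
\eqref{shrink} and~\eqref{duality} now give~\eqref{lower}.

\begin{proof}[Proof of Theorem~\ref{exact}]
Take $t=0$ in~\eqref{lower}. Together with~\eqref{upper},
Lemma~\ref{rot}(b) and $\log C=o(C)$, this gives $\Delta=\gamma C+o(C)$.

For $t>0$, the inequality $D(P_t\|\P^*)\ge0$ reads
$S(P_t)\le S(\P^*)-\frac t2\langle J^*,B\rangle$. Comparing
with~\eqref{upper} and~\eqref{lower},
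\[
\tfrac t2\langle J^*-J^\circ,B\rangle\le O(t^2C)+o(C)
\]
uniformly in $B\in\mathcal B$. Let $N\to\infty$, and then $t\to0$.
\end{proof}

\section{Comparison with earlier work and perspectives}\label{comparison}

For large $C$, the couplings of~\cite{FLA} reduce to a multiple of the Hebb
matrix $\Xi\Pi\Xi^T/N$. Theorem~\ref{exact} shows that this form is
asymptotically right when $\rho=0$, that is, for two-point fields. When
$\rho>0$, no matrix $\Xi L\Xi^T/N$ with $\|L\|$ bounded approximates $J^*$.
Tested against the off-diagonal part of $V_2V_2^T$, such a matrix gives
$o(C)$, whereas $J^*$ gives $\kappa_{22}C+o(C)$. The optimal model thus uses
the nonlinear parts of the individual components, which are nearly orthogonal
to the leading eigenvectors of the data covariance.

The role of Mattis states, and of the kurtosis of the patterns, in the direct
Hopfield problem goes back to Amit, Gutfreund and Sompolinsky~\cite{AGS}.
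Lemma~\ref{loc} is in the spirit of the localization estimates of Bovier and
Gayrard~\cite{BG}. Selecting a rotation by a non-quadratic contrast is the
principle of independent component analysis~\cite{Comon}; here the contrast
is the entropy itself.

For the inverse problem, Cocco, Monasson and Sessak~\cite{CMS} use attractive
and repulsive patterns in an expansion at small pattern amplitude. The
low-temperature methods of~\cite{BRZZ,NB} use samples attributed to individual
states, while the models studied here see only the averaged marginals. The
adequacy of pairwise models has been debated on the basis of data,
perturbation theory and simulation~\cite{SBSB,RNL,MN}. Closest to our setting,
Di Carlo, Mignacco, Lynn and Bialek~\cite{DMLB} find that maximum entropy
models constraining a few projections develop nearly degenerate wells, and
they use a single-state entropy formula of the form $\Theta$. Their wells
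disagree with the data. Theorem~\ref{main} and Proposition~\ref{cond} give
conditions under which the wells of the full pairwise model are real, and
conditions under which the model fails.

It was known that Bethe learning may match marginals only through an average
over several fixed points~\cite{HG,PAM}. Theorem~\ref{sparse} shows that, for
the mixtures considered here, this average is close to the hidden
decomposition, up to mirror images.

Several questions remain open. We have not shown that these fixed points are
stable under the \textsc{lbp} iteration, and we have not treated graphs pruned
according to the data. We expect mirror images to be negligible for all
$C=o(N)$, but prove it only for $C=o(\sqrt N)$. We give no formula for the
fields $\theta^*$. Outside the weak-field limit, there may be laws covered
neither by (M) nor by Proposition~\ref{cond}(c). Finally, $J^\circ$ is
expressed through the hidden components, and it would be useful to know for
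which $C$ it can be computed efficiently from the marginals.

\appendix
\section{Appendix: Spins with prescribed weak correlations}

The construction below is a truncated form of the conditional linear family
of~\cite{Qaq}.

\begin{lem}\label{chol}
Fix $\delta\in(0,1)$ and let $m\in[-1+\delta,1-\delta]^N$. Let
$\Gamma\succeq\delta I$ have unit diagonal, with
$\max_i\sum_{j\ne i}\Gamma_{ij}^2=o(1/\log N)$. For large $N$, there is a law
$\mu$ on $\{\pm1\}^N$ with means $m$ and correlation matrix $\Gamma$ such that
\[
S(\mu)\ge S(m)+\bigl(\tfrac12+o(1)\bigr)\log\det\Gamma-o(1).
\]
\end{lem}

\begin{proof}
Call \emph{negligible} a quantity that is smaller than every power of $1/N$.
Write $\Gamma=L\diag(1-q_i)L^T$, with $L$ unit lower triangular. The pivots
$1-q_i$ are Schur complements, so they are at least $\delta$, and
\[
q_i=\sum_{j<i}L_{ij}^2(1-q_j)\le\delta^{-1}\sum_{j<i}\Gamma_{ij}^2=o(1/\log N).
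\]
Let $x_i=(s_i-m_i)/\sqrt{1-m_i^2}$. Draw the spins in turn, with
\[
\E[x_i|s_{<i}]=l_i\,1_{\{|l_i|\le\delta/2\}},\qquad
l_i=\sum_{j<i}L_{ij}\eta_j,\qquad\eta_j=x_j-\E[x_j|s_{<j}].
\]
The $\eta_j$ are bounded martingale differences. By Azuma's inequality, $l_i$
is subgaussian with variance proxy $O(q_i)$. Hence $x=L\eta$ outside an event
of negligible probability, and $\E x_i$ and $\E x_i^2-1$ are negligible.

The $\eta_j$ are orthogonal, so $\sum_{j\le i}L_{ij}^2(\E\eta_j^2-1+q_j)$ is
negligible for every $i$. As $\sum_{j<i}L_{ij}^2\le1/2$, each
$\E\eta_i^2-1+q_i$ is negligible. Thus $\E xx^T=\Gamma$ and $\E l_i^2=q_i$, up
to negligible errors. By the chain rule and Taylor's formula, the entropy
falls short of $S(m)$ by
\[
\sum_i\bigl(\tfrac12q_i+O(q_i^{3/2})\bigr)+o(1),\qquad\text{where}\qquad
\sum_iq_i\le-\log\det\Gamma .
\]

To make the moments exact, apply this construction to
$I+(\Gamma-I)/(1-N^{-3})$. This changes $\log\det\Gamma$ by $o(1)$. Then mix
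in, with weight $N^{-3}$, the law with density
$1+\sum_ia_ix_i+\sum_{i<j}a_{ij}x_ix_j$ with respect to $\P_m$. Its moments are
$\E x_i=a_i$ and $\E x_ix_j=a_{ij}$. Negligible coefficients therefore cancel
the remaining errors, and they keep the density positive. By concavity, this
last step costs at most $N^{-2}$ in entropy.
\end{proof}

\end{document}
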